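# The wiring diagram of a spiking network from five neurons, in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the pairwise spike correlations of a few neurons can reveal every synapse of a nonlinear recurrent network, including the synapses between unrecorded neurons. The recording time and the computation are polynomial in the network size. For a random network with any fixed connection probability, five recorded neurons suffice. The network need not be weakly coupled, stationary or asynchronous, but its conduction delays must differ slightly from one another. The proof rests on a nonperturbative formula for the high-frequency signature of a multisynaptic path. We also show that polynomial recovery can fail when the delays are identical.

## Introduction

*A neuron that is never recorded can still be overheard.* Electrodes sample a small part of a circuit, and the rest is usually treated as a source of spurious correlations. Can those correlations instead be used to reconstruct the unrecorded part?

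Wakhloo and Mizera [1] recently expanded the spike correlations of large asynchronous networks in paths of synapses. Each synapse costs a factor $\omega^{-p}$ at frequency $\omega$. They used this decay to suppress the longer paths and isolate the direct connection between two recorded cells.

Here we read the longer paths one at a time. In a finite nonlinear network with generic delays, a chain of synapses or a common-input path $P$ contributes

$$
G_P\prod_{e\in P}\hat J_e(\pm\omega),\qquad G_P>0, \tag{1}
$$

to the high-frequency part of the cross-correlogram, where $\hat J_e$ is the transfer function of synapse $e$. This contribution is located at the signed sum of the delays along $P$. We give an exact expression for $G_P$ and polynomial bounds on all errors (Theorem 1).

The locations of these signatures obey additive relations whenever their paths share synapses. From these relations we recover the unrecorded neurons and their connections (Theorem 2). Heterogeneous delays are essential: there are networks that no polynomial recording can reconstruct, and that become recoverable when their delays are perturbed by $1/N$ (Theorem 3). Complete proofs are in the Supplemental Material (SM).

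## Model

The network has $N$ neurons. Neuron $k$ has spike times $\psi_k$ and fires with conditional intensity

$$
\lambda_k(t)=\phi_k\big(t,x_k(t),y_k(t)\big),
$$

$$
x_k(t)=\sum_{l\ne k}\sum_{s\in\psi_l}J_{kl}(t-s),\qquad y_k(t)=\sum_{s\in\psi_k,\ s<t}r_k(t-s).
$$

The variable $y_k$ models refractoriness and adaptation. The explicit dependence on $t$ models external input, which may be shared between cells. The synapse $l\to k$ has weight $W_{kl}$, delay $d_{kl}$ and filter

$$
J_{kl}(\tau)=W_{kl}\,(\tau-d_{kl})_+^{p-1}\,g_{kl}(\tau-d_{kl}),\qquad g_{kl}(0)=1 .
$$

As in [1], we take $p>1$. An exponential current passing through a leaky membrane gives $p=2$. The network has either run forever or was started from an empty history at some time $\le0$.

Fix constants $K\ge3$ and $K_0,K_1,\dots$. All other scales are measured by one large parameter $B\ge N$, which should be thought of as a power of $N$.

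**Conditions on synapses:** Every nonzero weight satisfies $1/B\le|W_{kl}|\le B$. The delays lie in $[1,d_{\max}]$, with $d_{\max}\le K$. The shapes satisfy $|g_{kl}^{(m)}(\tau)|\le K_me^{-2\tau/K}$ for $\tau\ge0$. The standard endpoint expansion [2] then gives, as $\omega\to+\infty$,

$$
\hat J_{kl}(\omega)=\int J_{kl}(\tau)e^{i\omega\tau}d\tau=\Gamma(p)\,e^{i\pi p/2}\,W_{kl}\,e^{i\omega d_{kl}}\,\omega^{-p}\big(1+O(\omega^{-1})\big). \tag{2}
$$

**Conditions on spike generation:** We assume $0\le\phi_k\le K$ and $\partial_x\phi_k\ge0$. The filter $r_k$ is smooth on $[0,\infty)$ and vanishes beyond $K$. Derivatives of order $m$ of $\phi_k$ and $r_k$ are bounded by $K_m$. Finally, a cell that has recovered from its last spike is not completely unresponsive:

$$
\min\{\phi_k,\partial_x\phi_k\}(t,x,0)\ge B^{-1}(1+|x|)^{-K}. \tag{3}
$$

Any nonnegative sigmoid satisfies (3) after adding $B^{-1}(2+\arctan x)$. Absolute refractoriness is allowed.

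**Conditions on delays:** For an integer vector $c$ indexed by the synapses, put $\|c\|=\sum_e|c_e|$ and $\tau(c)=\sum_ec_ed_e$. The delays are *$M$-separated* if

$$
|\tau(c)|\ge1/B\quad\text{whenever }0<\|c\|\le M .
$$

If the delays are independent with densities at most $q$, a union bound shows that separation fails with probability at most

$$
2q(2N^2+1)^M/B. \tag{4}
$$

Throughout, $C$ denotes constants that depend only on $p$, $K$, the $K_m$ and the fixed parameters of each statement. We take $B$ larger than such a constant.

## Multisynaptic signatures

A *walk* from $b$ to $a$ follows synapses forwards ($\epsilon_e=+1$) or backwards ($\epsilon_e=-1$). Its *lag* is $\tau_P=\sum_e\epsilon_ed_e$. A *trek* is a walk through distinct neurons in which no neuron receives two of the walk's synapses. Examples are $b\to k\to a$ and $b\leftarrow l\to k\to a$. Exactly one neuron of a trek, its *source*, receives none of them.

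**Windowed correlations.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $a\ne b$ and a starting time $s_0$, define

$$
X_{ab}(\tau,\omega)=\sum_{s\in\psi_b\cap[s_0,s_0+1]}\ \sum_{t\in\psi_a}\chi\Big(\frac{t-s-\tau}{\delta}\Big)e^{i\omega(t-s)} .
$$

This is a Fourier coefficient of the ordinary cross-correlogram, windowed near lag $\tau$.

Let $Z(t)=\sum_se^{-(t-s)/K}$, summed over all spikes of the network before $t$. Call the history at time $t$ *regular* if $Z(t)\le B^2$. Since intensities are at most $K$, the exponential martingale gives

$$
\mathbb E\,e^{Z(t)}\le e^{2K^2N}. \tag{5}
$$

Irregular histories are therefore exponentially rare.

**Theorem 1.** *Fix integers $H\ge1$ and $A\ge2$. Put $\delta=B^{-A}$ and $\gamma=\frac12\min(1,p-1)$, and let the delays be $2H$-separated. There are constants $L$ and $C$ with the following property. For $s_0\ge L$, let $\mathcal C_{ab}$ be the expectation of $X_{ab}$ given a regular history at time $s_0-L$. Let $1\le h\le H$, $|\tau|\le HK+1$ and $\omega\ge B^C$.*

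*(i) If no walk from $b$ to $a$ of length at most $h$ has lag within $3\delta$ of $\tau$, then*

$$|\mathcal C_{ab}(\tau,\omega)|\le B^C\omega^{-hp-\gamma}.$$

*(ii) If a trek $P$ from $b$ to $a$ of length $h$ has lag within $3\delta$ of $\tau$, then*

$$
\mathcal C_{ab}(\tau,\omega)=\chi\Big(\frac{\tau_P-\tau}{\delta}\Big)\,G_P\prod_{e\in P}\hat J_e(\epsilon_e\omega)+O(B^C\omega^{-hp-\gamma}), \tag{6}
$$

*where*

$$
G_P=\int_{s_0}^{s_0+1}\mathbb E^{P,s}\Big[\phi_{\rm source}\prod_{k\in P,\ k\neq{\rm source}}\partial_x\phi_k\Big]ds\ \ge\ B^{-C}. \tag{7}
$$

*Under $\mathbb E^{P,s}$, the network evolves from the given history with one spike inserted in each neuron of $P$. The spike of $b$ is inserted at $s$, and the others are placed according to the delays along $P$. Each factor in (7) is evaluated just before the corresponding inserted spike.*

In the expansion of [1], a trek carries a source term and one mean gain per synapse. Equation (7) is the exact counterpart at finite $N$, with the mean of a product in place of a product of means. Its integrand is nonnegative, so collective activity cannot cancel the signature.

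Walks that are not treks, such as $b\leftarrow u\to k\leftarrow v\to a$, may also leave signatures in a nonlinear network. Our reconstruction works whether or not they do.

## Inverse problem

Let $S$ be the set of recorded neurons. The *targets* of a neuron are the cells onto which it synapses.

**Depth.** The network has *depth $D$* from $S$ if there are sets $S=S_0\subseteq S_1\subseteq\dots\subseteq S_D$ such that:

- $S_D$ contains all the neurons;
- every neuron of $S_n\setminus S_{n-1}$ has $D+3$ distinct targets in $S_{n-1}$;
- for $n<D$, these $D+3$ targets also project back to it.

Depth one just means that every unrecorded neuron contacts four recorded cells. The same four cells may serve for the whole network, and the other connections are arbitrary.

**Clock offsets.** Shifting all the spikes of an unrecorded neuron can be compensated by changing its incoming and outgoing delays. Delays can therefore be recovered only up to offsets $t_k$, with $t_k=0$ on $S$.

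To orient synapses we need a rough estimate of these offsets. Define the *excess* of a reciprocally connected pair as $d_{kl}+d_{lk}-2$. The *timing condition* requires that each unrecorded neuron have at least one of the following:

- a chain of reciprocal pairs joining it to $S$, with total excess at most $0.9$;
- a synapse onto $S$ with delay at least $d_{\max}-0.9$.

**Theorem 2.** *Let the network have depth $D$ from $S$, and let its delays be $(4D+4)$-separated. There is an algorithm that uses only pairwise correlograms of $S$, recorded for a time $B^C$, and performs $B^C$ operations. It is given $p,K,(K_m),d_{\max},D$ and $B$, but not $N$, the filters or the nonlinearities. With probability at least $1-1/B$, the following hold up to a relabeling of the unrecorded neurons.*

*(a) It finds every neuron and every synapse, and no others. A synapse is reported by its two ends $l,k$ and by the number $\pm d+t_k-t_l$, to accuracy $1/B$. Here $d$ is its delay, and the sign is $+$ if it runs from $l$ to $k$.*

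*(b) Under the timing condition, it finds the direction of every synapse. It also finds all signs, up to flips $W_{kl}\mapsto\varsigma_k\varsigma_lW_{kl}$ with $\varsigma_k=\pm1$ and $\varsigma=1$ on $S$. Under Dale's law, the flip is determined for every neuron that shares a presynaptic cell with a recorded neuron.*

*(c) Suppose in addition to the timing condition that the gains (7), averaged over the recording, lie in $[1/Q,Q]$ for all treks of length at most $2D+1$ between recorded cells. Then it finds every $|W_{kl}|$ to within a factor $(2Q)^C$.*

**Corollary (five neurons).** *Connect each ordered pair independently with a fixed probability $\rho>0$. Draw the delays independently from a density bounded by $N^K$ on $[1,K]$ that gives mass at least $\rho$ to $[1,1.2]$. Choose the weights, filters and nonlinearities arbitrarily, subject to Dale's law and the conditions on synapses and spike generation with $B=N^K$. Record any five neurons chosen in advance. With probability $1-O(1/N)$, a recording of length $N^C$ and $N^C$ operations recover the entire signed, directed wiring diagram, up to relabeling.*

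The next result shows that heterogeneous weights cannot replace heterogeneous delays.

**Theorem 3.** *Take $\rho=1/2$, delays equal to $1$, $g_{kl}(\tau)=e^{-\tau}$, $r_k=0$, and any weights in $[N^{-3},N^{-2}]$, possibly random. Let $\phi_k=1+x$ for $0\le x\le1/2$, and start from an empty history at time $0$. Fix $c$ and the number of recorded neurons. Then every estimator based on their complete spike trains on $[0,N^c]$ recovers the wiring diagram, up to relabeling, with probability $o(1)$.*

By the Corollary, the same networks are recoverable if their delays are drawn uniformly from $[1,1+1/N]$.

## Discussion

Path expansions of correlations were developed for linear and linearized networks [3,4], and later for nonlinear ones [1,5]. Hidden paths and strong recurrence are known to bias estimated couplings [6,7]. The idea that path length can be read from high-frequency decay is taken from [1].

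De Santis et al. [8] and Mossel and Sridhar [9] prove finite-sample guarantees for connections *between recorded cells* in networks of bounded degree. For connections among hidden units, Dunn and Roudi [10] study approximate likelihood methods. The closest identifiability result we know is due to Jin and Huang [11]. It treats linear Hawkes processes with a common filter shape, under rank-faithfulness and conditions on the paths from hidden to observed nodes.

Our results go further in three ways: (i) they recover synapses between unrecorded neurons in dense, nonlinear, recurrent networks; (ii) the number of recorded cells stays bounded as the network grows; (iii) both recording time and computation are polynomial, with no faithfulness assumption. Recovering a graph from sums of incommensurate lengths is an idea from the spectral theory of quantum graphs [12]. The term *trek* comes from graphical models [13], and the expansion in SM.1 is of Mayer type.

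These results concern what is possible in principle. The exponent $C$ is far too large for experiments, and we have not optimized it. Delays must remain fixed, and spike times must be known to inverse-polynomial precision. Hard-threshold neurons are not covered, and we do not claim that the depth condition is necessary.

# Supplemental Material

## SM.1 Proof of the path formula

### SM.1.1 Setup

Put $I=[s_0-L,s_0+L]$. Given the history, we generate the spikes in $I$ by thinning [14]. Each neuron receives an independent Poisson process of *candidates*, of rate $K$. A candidate $v=(k_v,t_v)$ becomes a spike with probability $\lambda_{k_v}(t_v)/K$.

The Mecke formula [15] states that the expected sum over distinct $n$-tuples of Poisson points equals the expectation with $n$ points added, integrated over those points against the intensity. Hence

$$
\mathcal C_{ab}=K^2\int_{s_0}^{s_0+1}ds\int dt\ \chi\Big(\frac{t-s-\tau}{\delta}\Big)e^{i\omega(t-s)}\,\mathbb EF. \tag{S1}
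$$

Here $V$ is the set of candidates with $(b,s)$ and $(a,t)$ added, and $F$ is the probability, given $V$, that both added candidates become spikes. We also call these two candidates $b$ and $a$. All estimates below are uniform in $s$, which we now fix.

A *link* is an ordered pair $e=(u,v)$ of distinct candidates of one of two kinds:

- a *synaptic link*, if $k_u\to k_v$ is a synapse, with value $z_e=J_{k_vk_u}(t_v-t_u)$;
- a *self-link*, if $k_u=k_v$, with value $z_e=r_{k_v}(t_v-t_u)\mathbf 1\{t_v>t_u\}$.

Let $x_v^0,y_v^0$ be the contributions of the history to $x_{k_v}(t_v),y_{k_v}(t_v)$. Then

$$
F=\sum_{\substack{\sigma\in\{0,1\}^V\\ \sigma_a=\sigma_b=1}}\ \prod_{v\in V}\pi_v(\sigma_v), \tag{S2}
$$

where

$$
\pi_v(1)=1-\pi_v(0)=\frac1K\,\phi_{k_v}\Big(t_v,\ x_v^0+\sum_{(u,v)\ \rm synaptic}z_{(u,v)}\sigma_u,\ y_v^0+\sum_{(u,v)\ \rm self}z_{(u,v)}\sigma_u\Big).
$$

**Proposition 1.** *Regard (S2) as a function of the independent variables $z_e,t_v,x_v^0,y_v^0$. Wherever the links with $z_e\ne0$ contain no directed cycle, each partial derivative of order $n$ is bounded by a constant that depends on $n$ but not on $V$.*

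*Proof.* Each variable occurs in one factor $\pi_v$. A derivative therefore replaces at most $n$ factors by bounded quantities. Bound these by constants, drop the constraint on $\sigma_a,\sigma_b$, and sum over $\sigma$ in reverse topological order. Each unchanged factor sums to one, and each changed factor contributes twice its bound. ∎

### SM.1.2 Expansion in singular links

Put

$$
\beta=2\gamma,\qquad \kappa=\frac{\beta}{2(Hp+\beta)},\qquad \ell=\omega^{\kappa-1}.
$$

Then $\ell^{hp+\beta}\le\omega^{-hp-\gamma}$. We call a contribution to (S1) *negligible* if it is $O(B^C\ell^{hp+\beta})$. Set $f_0=\lceil Hp+1\rceil$ and $m=4f_0^2$. Since $\omega\ge B^C$, we may assume $m\ell\le\delta$.

The *offset* of a link is $o_e=t_v-t_u-d_e$, where $d_e=0$ for a self-link. The link is *active* if $0\le o_e\le\ell$. Let $\zeta$ be a smooth step, equal to $0$ below $1/2$ and to $1$ above $1$. Split

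$$
z_e=z_e^{\rm sm}+z_e^{\rm sg},\qquad z_e^{\rm sm}=z_e\,\zeta(o_e/\ell).
$$

The first part is smooth in $o_e$, with $n$th derivative $O(B\ell^{-n})$. The second vanishes unless $e$ is active. It is $O(B\ell^{p-1})$ for a synaptic link and $O(1)$ for a self-link.

For a set $E$ of links, let $F_E$ denote (S2) with values $z_e$ on $E$ and $z_e^{\rm sm}$ elsewhere. Inclusion–exclusion gives

$$
F=\sum_E\Delta_E,\qquad \Delta_E=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}F_{E'} .
$$

The term $\Delta_E$ equals $\prod_{e\in E}z_e^{\rm sg}$ times an average of the mixed derivative $\partial_EF=(\prod_{e\in E}\partial/\partial z_e)F$. All nonzero links in this average point forwards in time. Proposition 1 therefore gives

$$
|\Delta_E|\le C\prod_{e\in E}|z_e^{\rm sg}|\qquad(|E|\le m). \tag{S3}
$$

We also need a counting estimate. Condition on the number of candidates and on their neurons. Their times are then independent and uniform on $I$, except that $s$ is fixed and $t$ is integrated. If $f$ specified links form a forest, ignoring directions, successive integration over leaves shows that they are all active on a set of measure $O(\ell^f)$. Moreover, every fixed moment of $|V|$ is at most $B^C$.

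Thus the sets $E$ with $|E|\le m$, with $j$ synaptic links and with a spanning forest of $f$ links contribute in total at most

$$
B^C\ell^{(p-1)j+f}. \tag{S4}
$$

We may discard all sets with $|E|>m$. Indeed, doing so changes $F$ only when more than $m$ links are active, and then by at most $C|V|^{2m}$. More than $4f_0^2$ links contain a forest of $f_0$ links. The total error is therefore at most $B^C\ell^{f_0}$, which is negligible.

### SM.1.3 Disconnected and connected terms

**Proposition 2.** *The sets $E$ with $|E|\le m$ that do not connect $a$ to $b$ make a negligible contribution.*

*Proof.* Let $U$ be the component of $a$ in $E$, ignoring directions. Whenever $\Delta_E\ne0$, all times in $U$ lie within $m(K+1)$ of $t$. Choose $L$ so large that, on the support of the window, these times are at least $K+2$ from both ends of $I$. There $y_v^0=0$, and $x_v^0$ is smooth in $t_v$. Its derivatives are $O(B^3)$ because the history is regular.

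Change variables to $t$, the differences $t_v-t$ for $v\in U\setminus\{a\}$, and the times outside $U$. Varying $t$ now translates $U$ rigidly. No link of $E$ leaves $U$, so the values on $E$ stay fixed. All other links have smooth values.

By Proposition 1 and the chain rule, the $n$th derivative in $t$ of $\chi\,\Delta_E$ is at most $C(|V|^2B^3/\ell)^n$. Integrate by parts $n$ times against $e^{i\omega t}$. The window removes boundary terms. Summing over $E$ and taking expectations gives $B^C(\omega\ell)^{-n}=B^C\omega^{-\kappa n}$. This is negligible for a fixed $n\ge(Hp+1)/\kappa$. ∎

Now suppose that $E$ is active and contains a path from $b$ to $a$. The synaptic links on this path trace a walk in the network. Its lag is within $m\ell$ of $t-s$, and hence within $3\delta$ of $\tau$. If the walk has length at least $h+1$, then $j,f\ge h+1$ in (S4), and the contribution is negligible. This proves Theorem 1(i).

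In case (ii), suppose that the walk has length at most $h$. Since $6\delta<1/B$, separation forces it to have the same integer vector as $P$. As $P$ has $h$ distinct synapses and visits distinct neurons, the walk is $P$. There are three possibilities.

- If $E$ has another synaptic link, then $j\ge h+1$ and $f\ge h$.
- If $E$ has a self-link, then $j\ge h$ and $f\ge h+1$. Indeed, this self-link and the $h$ synaptic links form a forest, because a cycle among them would project to a cycle in $P$.
- Otherwise $E$ is exactly a path of $h$ synaptic links following $P$.

The first two possibilities are negligible by (S4).

### SM.1.4 The leading term

Apply the Mecke formula to the $h-1$ interior candidates of the remaining paths. Use their offsets $o=(o_e)_{e\in P}\in[0,\ell]^h$ as integration variables. The Jacobian is one, and $t-s=\tau_P+\sum_e\epsilon_eo_e$. The remaining contribution is

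$$
K^{h+1}\int ds\int_{[0,\ell]^h}do\ \chi\Big(\frac{t-s-\tau}{\delta}\Big)e^{i\omega(t-s)}\,\mathbb E\Delta_E. \tag{S5}
$$

We compare the averaged derivative in $\Delta_E$ with $\partial_EF$ at the reference configuration, in which $o=0$ and every link has its true value.

Except with probability $O(B^C\ell)$, no two candidates of the same neuron lie within $(h+1)\ell$ in that configuration. Outside this event, every variable in (S2) changes by at most $B^C\ell^\beta$. To see this, note that $J$ is $\beta$-Hölder, that smoothing changes a synaptic link by $O(B\ell^{p-1})$, and that no self-link is near its jump. All nonzero links in either configuration point forwards in the reference time order.

Proposition 1 therefore applies along the segment between the two configurations. It also bounds both derivatives on the exceptional event. We obtain

$$
\mathbb E\Delta_E=\Big(\mathbb E\,\partial_EF\big|_{o=0}+O(B^C\ell^\beta)\Big)\prod_{e\in P}z_e^{\rm sg}.
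$$

The error makes a negligible contribution to (S5). So does replacing the window by its value at $o=0$, since it changes by $O(\ell/\delta)$.

The integral over $o$ now factorizes. Integration by parts bounds the Fourier transform of $z_e^{\rm sm}$ by $CB(\omega\ell)^{-n}$, so

$$
\int_0^\ell z_e^{\rm sg}\,e^{i\epsilon_e\omega(d_e+o_e)}do_e=\hat J_e(\epsilon_e\omega)+O(B\omega^{-\kappa n}).
$$

This proves (6), with $G_P=K^{h+1}\int\mathbb E\,\partial_EF|_{o=0}\,ds$.

It remains to identify this coefficient. Differentiating (S2) in $z_{(u,v)}$ multiplies by $\sigma_u$ and differentiates $\pi_v$ in its $x$ argument. Every interior vertex of a trek sends at least one of its links, and $\sigma_a=\sigma_b=1$. Hence only terms with $\sigma=1$ along the whole trek survive.

Every vertex except the source receives exactly one link, so its factor becomes $\partial_x\phi/K$. The source keeps its factor $\phi/K$. The remaining factors give the law of the other candidates when the spikes on $P$ are inserted. This is formula (7).

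Finally, with probability at least $1/C$, the neurons of $P$ have no other candidates in $I$ and $|V|\le CN$. On that event, $y=0$ and $|x|\le B^C$ at every inserted spike. The integrand in (7) is always nonnegative, so (3) gives $G_P\ge B^{-C}$. This proves Theorem 1. ∎

## SM.2 Proof of the reconstruction theorem

### SM.2.1 Measuring the signatures

Apply Theorem 1 with $H=2D+1$ and $A=2D+5$. Take $\omega=B^{C'}$, with $C'$ a sufficiently large constant. Let $\bar X_{ab}$ be the average of $X_{ab}$ over $s_0=L,3L,\dots,(2n_0-1)L$. Evaluate it for all recorded pairs, at frequencies $\omega$ and $2\omega$, on a grid of lags with spacing $\delta$.

The successive errors $X_{ab}-\mathcal C_{ab}$ are martingale differences with bounded variance. Take $n_0=\lceil B^C\omega^{2Hp+2\gamma}\rceil$. Chebyshev's inequality, (5) and a union bound show that, with probability at least $1-1/B$, all the histories are regular and all the averaged errors are at most $\omega^{-Hp-\gamma}$. We work on this event.

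For recorded $a\ne b$ and $h\le H$, let $\mathcal L_h(b,a)$ be the list of grid points where

$$
|\bar X_{ab}(\tau,\omega)|\ge\omega^{-hp-\gamma/2}.
$$

By (2) and (7), a trek of length $h$ has a main term of size at least $B^{-C}\omega^{-hp}$ at the nearest grid point. Its gains are positive in every block, so averaging cannot cancel it. Theorem 1 gives two properties:

- Every entry of $\mathcal L_h(b,a)$ is within $3\delta$ of the lag of a walk of length at most $h$.
- Every trek of length at most $h$ is represented in the list.

### SM.2.2 Lists for unrecorded neurons

A *flow from $v$ to $u$* is an integer vector on the synapses whose net inflow is $+1$ at $u$, $-1$ at $v$ and zero elsewhere. Negative coefficients represent flow against a synapse. Its *shifted lag* is

$$
\theta(c)=\tau(c)+t_u-t_v .
$$

The algorithm identifies neurons in rounds $1,\dots,D$. The *rank* $R(u)$ is the round in which $u$ is found, and recorded cells have rank zero. The *ports* of an identified neuron are all the synapses between it and neurons of lower rank. We maintain the following after round $n$:

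1. The identified neurons are distinct real neurons and include $S_n$.
2. For each port $e$ of an identified unrecorded neuron $u$, we know its other end $u_e$ and its shifted lag $\theta_e$ from $u$ to $u_e$.
3. At least $D+3$ of these ports are outputs of $u$. We need not know which.

Numbers are regarded as equal if they differ by less than $1/(2B)$. Every comparison below tests the lag of an integer vector of norm at most $4D+4$. Each round multiplies numerical errors by at most $CN^2$, so they stay below $B^{2D+3}\delta=B^{-2}$. By separation, each comparison therefore decides correctly whether that integer vector is zero. We suppress these errors from now on.

For distinct identified $u,v$ with $h+R(u)+R(v)\le H$, we define $\mathcal L_h(v,u)$ recursively. Suppose $R(u)\ge R(v)$, breaking ties in a fixed way. If both ranks are zero, use the measured list. Otherwise, $\mathcal L_h(v,u)$ consists of the numbers that occur in at least $D+2$ of the lists

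$$
\mathcal L_{h+1}(v,u_e)-\theta_e,\qquad e\text{ a port of }u,\quad u_e\ne v. \tag{S6}
$$

In both cases, put $\mathcal L_h(u,v)=-\mathcal L_h(v,u)$.

**Proposition 3.** *(i) Each entry of $\mathcal L_h(v,u)$ is the shifted lag of a flow from $v$ to $u$ of norm at most $h$.*

*(ii) Consider a trek from $v$ to $u$ of length at most $h$. Suppose each interior neuron is either unidentified or has rank at least $\max(R(u),R(v))$. Then its shifted lag is in $\mathcal L_h(v,u)$. The trek extends along output ports to a trek of length at most $H$ between recorded cells.*

*Proof.* We use induction on $R(u)+R(v)$. The base case is SM.2.1.

(i) An entry comes from at least $D+2$ ports $e$. Each gives a flow $c_e$ from $v$ to $u_e$ with $\|c_e\|\le h+1$. Write $e$ also for the unit flow from $u$ to $u_e$. The flows $c_e-e$ have the same shifted lag and have norm at most $h+2\le2D+2$. By separation, they are all the same flow $c$.

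If $c$ does not enter $u$ along one of these ports $e$, then $\|c\|=\|c_e\|-1\le h$, as required. Otherwise the total inflow at $u$ is at least $D+2$, so the total outflow is at least $D+1$. This gives $\|c\|\ge2D+3$, a contradiction.

(ii) At least $D+2$ output ports of $u$ avoid $v$. Their ends have rank below $R(u)$, so they are not interior neurons of the trek. Appending any of these ports therefore gives another trek. It satisfies the same hypothesis, because its new interior neuron $u$ has rank at least that of both ends. By induction it extends to recorded cells, and the original shifted lag occurs in each corresponding list (S6). ∎

### SM.2.3 Finding new neurons

Let $\mathcal A$ be the set identified before round $n$. Its ranks are at most $D-1$, so $\mathcal L_1$ and $\mathcal L_2$ are defined on it. By Proposition 3, the lists $\mathcal L_1$ give exactly the synapses within $\mathcal A$.

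A flow of norm at most two between distinct neurons is a path of one or two synapses. Use $\mathcal L_1$ to delete from $\mathcal L_2$ the paths that lie within $\mathcal A$. Call the remaining entries *bridges*, identifying each with its reversal.

Every bridge is a pair of synapses joining a middle neuron $k\notin\mathcal A$ to two distinct cells of $\mathcal A$. By Proposition 3(ii), every such pair that contains an output of $k$ is a bridge. Pairs of two inputs may or may not be bridges.

Three bridges form a *triangle* if they join three distinct cells of $\mathcal A$ cyclically and their shifted lags sum to zero. Their flows then sum to zero. At each corner, the two incident synapses must cancel, so they are the same synapse. In particular, all three bridges have the same middle neuron. Partition the bridges into the equivalence classes generated by triangles.

**Proposition 4.** *If $k\notin\mathcal A$ has at least three targets in $\mathcal A$, its bridges form one class. This class uses every synapse between $k$ and $\mathcal A$.*

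*Proof.* Given a bridge $\{e,e'\}$, choose an output $f$ of $k$ onto a third cell. Then $\{e,e'\}$, $\{e,f\}$ and $\{e',f\}$ form a triangle. Repeating this once makes the original bridge equivalent to a pair of outputs. Two pairs of outputs with a common member lie in a triangle, so all pairs of outputs are equivalent. Finally, any synapse between $k$ and $\mathcal A$ forms a bridge with an output onto another cell. ∎

In a class, a bridge $\{e,e'\}$ measures the difference $\theta_{e'}-\theta_e$ of the shifted lags from its middle neuron $k$. Set one $\theta_e$ to zero, which defines $t_k$, and propagate through the triangles. This gives the other end and the shifted lag of every synapse used by the class. Two such synapses with the same other end form a reciprocal pair, and their lags differ by at least $2$.

If $n<D$, accept a class as a new neuron when it contains $D+3$ reciprocal pairs. Its middle neuron then has $D+3$ outputs into $\mathcal A$. By Proposition 4, it is accepted only once, with all its ports. Every neuron of $S_n\setminus\mathcal A$ is accepted.

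If $n=D$, every remaining neuron has $D+3$ targets in $\mathcal A$. The classes then correspond exactly to the remaining neurons, and we accept them all.

Properties 1–3 are preserved in both cases. After round $D$, every pair satisfies $1+R(u)+R(v)\le H$. The lists $\mathcal L_1$ now give all the synapses and their shifted lags. This proves Theorem 2(a).

### SM.2.4 Directions, signs and strengths

**Directions.** A reciprocal pair has shifted lags $d_{kl}+t_k-t_l$ and $-d_{lk}+t_k-t_l$. Their difference reveals its excess. Their mean estimates $t_k-t_l$ with error $|d_{kl}-d_{lk}|/2$, which is at most half the excess.

For each unrecorded $k$, use a shortest-path algorithm to look for a chain to $S$ with measured excess below $0.95$. Such a chain determines $t_k$ to within $0.48$. If there is none, the second alternative of the timing condition holds. The largest shifted lag from $k$ to $S$ is then $d-t_k$ for some $d\in[d_{\max}-0.9,d_{\max}]$. This again determines $t_k$ to within $0.48$.

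After removing the estimated offsets, we know every signed delay $\pm d$ with error below one. Since $d\ge1$, its sign gives the direction.

**Signs.** We can now list the treks of length at most $H$ between recorded cells. For each trek $P$, consider the grid points within $1/(2B)$ of its estimated lag, and choose one that maximizes $|\bar X_{ab}(\tau,\omega)|$. By separation and Theorem 1, the averaged form of (6) holds there at both frequencies, with the window factor replaced by one and relative error $O(1/B)$.

The rapidly varying phase $e^{i\omega\tau_P}$ cancels in

$$
\bar X_{ab}(\tau,\omega)^2\big/\bar X_{ab}(\tau,2\omega).
$$

By (2), the phase factor of this ratio is approximately $e^{i\pi p\sum_e\epsilon_e/2}\prod_e\operatorname{sign}W_e$. The directions are known, so this gives the product of the signs along $P$.

These products are unchanged by the flips in Theorem 2(b). Proceed by rank, and use the flip at $k$ to make one output port positive. Two ports with distinct other ends, at least one of them an output, form a trek. Proposition 3(ii) extends it to $S$ through ports whose signs are already known. We thus obtain the signs of the other output ports of $k$, and then those of its input ports. Each remaining synapse is itself a trek and extends in the same way.

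Under Dale's law, the true signs of $l\to k$ and $l\to a$ agree. If $a$ is recorded, the ratio of their recovered signs is therefore $\varsigma_k$. This proves (b).

**Strengths.** Under the hypothesis of (c), the modulus of $\bar X_{ab}$ gives $\sum_{e\in P}\log|W_e|$ with error at most $\log(2Q)$. Repeat the preceding induction. The three pairwise sums for three output ports determine their individual logarithms, and the other synapses follow as before. Each rank multiplies the error by a constant, which proves (c).

All lists and searches have polynomial size. The statistic $X_{ab}$ depends smoothly on the lags, so spike times and arithmetic are needed only to precision $B^{-C}$. This completes the proof of Theorem 2. ∎

## SM.3 Random networks

### SM.3.1 Proof of the Corollary

Let $S_1$ consist of $S$ and the neurons reciprocally connected to all five recorded cells. Binomial tail bounds and a union bound show that the following hold except with exponentially small probability:

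- The set $S_1\setminus S$ has at least $\rho^{10}N/2$ members.
- Every neuron outside $S_1$ has five targets in $S_1\setminus S$. These synapses are independent of those that define $S_1$.
- Every unrecorded neuron is joined to a recorded cell by two successive reciprocal pairs whose four delays are at most $1.2$.
- Every unrecorded neuron shares a presynaptic cell with a recorded neuron.

The network therefore has depth two, satisfies the timing condition, and has no remaining sign ambiguity. By (4), its delays are $12$-separated for $B=N^{K+26}$, with probability $1-O(1/N)$. Enlarging $B$ preserves the other conditions, so Theorem 2 applies. ∎

### SM.3.2 Proof of Theorem 3

Put $T=N^c$. We have $0\le x_k(t)\le CN^{-2}Z(\lceil t\rceil)$. By (5), all potentials remain below $1/2$ on $[0,T]$ with probability $1-o(1)$. Up to $o(1)$ in total variation, the network is therefore a linear Hawkes process with unit baseline rates.

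Such a process is a superposition of branching clusters [16]. Ancestors arrive at rate one in each neuron. Each spike has a Poisson number of children, here with mean at most $C/N$. Because all delays and filter shapes agree, the lags from parents to children are independent and have one common density.

Fix an integer $m>c+1$. A cluster has more than $m$ spikes with probability $O(N^{-m})$. The probability that any such cluster starts in $[0,T]$ is thus $O(TN^{1-m})=o(1)$.

Classify the smaller clusters by their rooted tree, marking each vertex either with a recorded neuron or as unrecorded. There are boundedly many such shapes. Given its shape, the timing of a cluster does not depend on the network. The recorded spikes from small clusters therefore depend on the network only through boundedly many arrival rates, each in $[0,N]$.

Rounding these rates to multiples of $N^{-m}$ changes the law by $O(TN^{-m})$ in total variation. Hence, uniformly over networks, the law of the recording is within $o(1)$ of one of $N^C$ reference laws.

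Each isomorphism class of wiring diagrams has probability at most $N!\,2^{-N(N-1)}$. Summing over the reference laws, the success probability of any estimator is at most

$$
o(1)+N^C\,N!\,2^{-N(N-1)}=o(1).\qquad∎
$$
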